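\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{enumerate}

\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hP}{\widehat{\Pi}}
\newcommand{\D}{\mathscr{D}}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{pro}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}

\title{Stability and Consistency of the Adaptive Multiple Importance
Sampling for Arbitrary Targets and Sample Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Adaptive Multiple Importance Sampling (AMIS) reweights all past
simulations whenever it fits a new proposal. Marin, Pudlo and Sedki
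proved the consistency of a variant that does not recycle while it
learns, under quadratic moment conditions on the weights and for quickly
growing sample sizes. We study the scheme with full recycling, when the
centre and the coordinatewise scales of the proposal are the weighted
means and standard deviations. These parameters are neither projected
nor bounded from below, and the sample sizes are arbitrary. We prove
that the scheme cannot collapse. With Student proposals, it converges
almost surely for every target density with a finite second moment and
every integrable function. With Gaussian proposals, the same holds with
an extra logarithm in both integrability conditions. Student proposals
may also learn a correlation matrix, as long as it stays away from
singularity.
\end{abstract}

\section{Introduction}

Importance sampling approximates a distribution $\Pi$ on $\R^d$, with
density $\pi$, by weighting draws from a proposal density. Since a good
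proposal is seldom known in advance, adaptive schemes learn one along the
way: iteration $t$ draws $N_t$ particles from a density $q_t$ fitted on
earlier simulations. In the AMIS of \citet{cornuet}, every particle $X$
produced up to iteration $t$ is given the weight
\begin{equation}\label{eq:weight}
\pi(X)\Big/\sum_{k=1}^t N_k\,q_k(X),
\end{equation}
which comes from \citet{veach} and \citet{owen}. The next proposal is
then fitted on the whole reweighted system.

\bigskip

The weight of a particle thus depends on proposals chosen after it was
drawn. \citet[Section~5]{cornuet} left open the convergence for fixed
$N_t$, and expected it to require a compact space or a bounded target.
The results of \citet{douc} concern another regime, with a fixed number
of iterations. \citet{marin} let the number of iterations go to infinity
and obtained strong consistency for general parametric families, under
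three restrictions. The parameter is learnt from the last sample alone,
with classical weights. The series $\sum_t1/N_t$ converges. Finally,
quadratic moments of the weights are finite over the entire parameter
space, which fails for Gaussian proposals with a free variance even when
the target is Gaussian.

Later, \citet{delyon} and \citet{thijssen} allowed arbitrary sample sizes,
but with classical weights in place of \eqref{eq:weight}. For mixture
weights, \citet{feng} and \citet{herold} rely on uniform laws of large
numbers. The latter work on a box, with covariances bounded above and
below and a defensive term in the denominator. Such arguments need the
proposals to remain in a well-behaved class. We know of no published
proof that the unconstrained recursion does so. The corresponding
question for the adaptive Metropolis algorithm is studied by
\citet{vihola}.

\bigskip

This stability is the main subject of the present paper. The danger is a
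feedback. One large weight makes the next proposal very narrow. A narrow
proposal inflates the denominator of \eqref{eq:weight} and so erases the
particles it covers. The next draw in a poorly visited region then
dominates even more. We show that, for location--scale proposals fitted
coordinate by coordinate, this feedback almost surely stops. All three
restrictions of \citet{marin} can then be removed for these families.
One draw per iteration is enough. The target may be unbounded,
discontinuous or multimodal, with any support, and the importance weights
may have infinite variance. We do not treat every parametric family. In
particular, for an unrestricted covariance matrix in dimension $d\ge2$ we
only show that degenerate correlations are the sole possible cause of
failure.

\bigskip

Section~\ref{sec:scheme} describes the algorithm and
Section~\ref{sec:results} states the results. Stability is proven in
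Section~\ref{sec:stab}, and consistency is deduced in
Section~\ref{sec:cons}. The classical theorems we use are recalled in the
Appendix.

\section{The AMIS scheme with full recycling}\label{sec:scheme}

A proposal is made of a density $g$, called its kernel, and a parameter
$\theta=(\mu,\sigma)\in\R^d\times(0,\infty)^d$:
\[
q(x,\theta,g)=\frac1{\sigma_1\cdots\sigma_d}\,
g\Big(\frac{x_1-\mu_1}{\sigma_1},\ldots,\frac{x_d-\mu_d}{\sigma_d}\Big).
\]
We number the particles $X_1,X_2,\ldots$ in order of appearance and write
$p_i$ for the proposal from which $X_i$ is drawn. Set
\[
S_n=\sum_{i=1}^np_i,\qquad
\omega_n=\frac{\pi}{S_n},\qquad
\hP_n(\psi)=\sum_{i=1}^n\omega_n(X_i)\psi(X_i),\qquad
Z_n=\hP_n(1).
\]
With $\Omega_t=N_1+\cdots+N_t$, the AMIS estimator after $T$ iterations
is $\hP^{\rm AMIS}_T=\hP_{\Omega_T}$. The parameter \emph{fitted at time
$n$} is
\begin{equation}\label{eq:fit}
\mu_j=\hP_n(x_j)/Z_n,\qquad
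\sigma_j^2=\hP_n\big((x_j-\mu_j)^2\big)/Z_n,\qquad 1\le j\le d.
\end{equation}
A particle is \emph{active} if $\pi(X_i)>0$.

\begin{algorithm}[h]
\caption{AMIS with location and scale learning}
\begin{algorithmic}[1]
\Require a parameter $\widehat\theta_1$, a class of kernels $\mathscr K$,
integers $N_t\ge1$.
\For{$t=1\to T$}
\State \textbf{choose} $g_t\in\mathscr K$ by any measurable rule based on
the past
\State \textbf{draw} $N_t$ independent particles from
$q_t=q(\cdot,\widehat\theta_t,g_t)$
\If{at least $d+1$ of all the particles drawn so far are active}
\State \textbf{compute} $\widehat\theta_{t+1}$ from \eqref{eq:fit} with
$n=\Omega_t$
\Else
\State \textbf{set} $\widehat\theta_{t+1}=\widehat\theta_t$
\EndIf
\EndFor
\State \Return $\hP^{\rm AMIS}_T$
\end{algorithmic}
\end{algorithm}

The test only serves to make the weighted covariance nonsingular. Formula
\eqref{eq:fit} is the self-normalised moment fit of \citet{cornuet}, so
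the learning process does not need the normalising constant of $\pi$.

\section{Consistency results}\label{sec:results}

\subsection{Assumptions on the proposals}

Kernels are positive and continuously differentiable. We assume that, for
some constant $c_0$ and all $g\in\mathscr K$,
\begin{enumerate}[(K1)]
\item $g(0)\ge1/c_0$ and $\|\nabla\log g(y)\|\le c_0(1+\|y\|)$ for all $y$;
\item $g(y)\le c_0\,g(y')$ whenever $|y'_j|\le\max(|y_j|,1)$ for all $j$.
\end{enumerate}

\begin{defi}
The class $\mathscr K$ is \emph{polynomial} if there is a $\beta>d$ such
that $c_0^{-1}\le g(y)(1+\|y\|)^\beta\le c_0$ for all $g\in\mathscr K$ and
all $y$. We set $\chi(x)=1$ if $\mathscr K$ is polynomial, and
$\chi(x)=\log(e+\|x\|)$ otherwise.
\end{defi}

The standard Gaussian kernel satisfies (K1) and (K2), and so does a
product of logistic densities. For fixed degrees of freedom and fixed
$\eta\in(0,1]$, so do the Student kernels whose scale matrix is a
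correlation matrix with eigenvalues at least $\eta$, and they form a
polynomial class. Hence, if $\widehat\Sigma_t$ is the weighted covariance,
Algorithm~1 covers Student proposals with scale matrix
$\operatorname{diag}\widehat\Sigma_t$ or
$(1-\eta)\widehat\Sigma_t+\eta\operatorname{diag}\widehat\Sigma_t$. None of
these choices puts a lower bound on any variance.

\subsection{Consistency of the learning process}

Our only assumption on the target density is
\begin{equation}\label{eq:moment}
\int\|x\|^2\chi(x)\pi(x)\,\dd x<\infty .
\end{equation}
Let $\theta^\ast$ collect the means and standard deviations of $\Pi$.

\begin{theo}\label{thm:learn}
Assume \eqref{eq:moment}. For every $\widehat\theta_1$ and every sequence
of sample sizes $N_t\ge1$, $\widehat\theta_t\to\theta^\ast$ almost surely.
\end{theo}

Nearly all the work goes into the following statement. For $\kappa\ge2$,
let $\Theta_\kappa$ be the set of parameters with $\|\mu\|\le\kappa$ and
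$1/\kappa\le\sigma_j\le\kappa$ for all $j$.

\begin{pro}\label{pro:stab}
Assume \eqref{eq:moment}. Almost surely, there is a $\kappa$ such that
$\widehat\theta_t\in\Theta_\kappa$ for all $t$.
\end{pro}

\subsection{Consistency of the recycled estimator}

\begin{theo}\label{thm:main}
Assume \eqref{eq:moment} and $\Pi(|\psi|\chi)<\infty$. For every
$\widehat\theta_1$ and every sequence of sample sizes $N_t\ge1$,
\[
\hP^{\rm AMIS}_T(\psi)\longrightarrow\Pi(\psi)
\quad\text{almost surely as }T\to\infty.
\]
\end{theo}

Taking also $\psi=1$ gives the consistency of the self-normalised
estimator. For a polynomial class, the hypotheses say only that
$\theta^\ast$ and $\Pi(\psi)$ are finite, so they cannot be weakened.

The basic algorithm of \citet[Section~3]{cornuet} uses Student proposals
with scale matrix $\widehat\Sigma_t$ itself. Start it from a Student
proposal, with the same test on active particles as above, and let $C_t$
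be the correlation matrix of $\widehat\Sigma_t$.

\begin{cor}\label{cor:full}
Assume that $\Pi$ has a finite second moment. For this algorithm, up to a
null set, $\widehat\Sigma_t$ converges to the covariance of $\Pi$ if and
only if $\inf_t\lambda_{\min}(C_t)>0$. For each $\psi\in L^1(\Pi)$,
$\hP^{\rm AMIS}_T(\psi)\to\Pi(\psi)$ almost surely on that event. If $d=1$,
the event has probability one.
\end{cor}

\section{Proof of the stability of the learning process}\label{sec:stab}

Let $\tau=\tau_\kappa$ be the first $n\ge0$ such that the parameter of
$p_{n+1}$ is outside $\Theta_\kappa$. Times written $n\le\tau$ are always
finite, and $|\cdot|$ denotes the volume of a set.

The idea is as follows. A few early particles, the anchors, keep the
variances positive while they retain some weight. They cannot all lose it
before $S_n$ is large on a whole box near one of them. That box has then
received many particles. Either these carry enough weight, or $S_n$ is
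larger still on other boxes of comparable total volume. After a bounded
number of such steps, $S_n$ is large enough for a law of large numbers to
apply.

\subsection{Technical results on the heights of the particles}

Nothing in this paragraph depends on how the parameter is learnt. Take
independent uniform variables $V_i$ on $(0,1)$, independent of the
algorithm, and define the \emph{height} and the \emph{size} of $X_i$ by
\[
u_i=S_{i-1}(X_i)+V_i\,p_i(X_i),\qquad \bar\omega_i=\pi(X_i)/u_i .
\]
This device is close to the soft local times of \citet{popov}. For $n\ge i$
we have $u_i\le S_n(X_i)$, and therefore $\omega_n(X_i)\le\bar\omega_i$.

Let $\mathcal F_n$ be generated by $(X_i,V_i)_{i\le n}$. Given
$\mathcal F_{i-1}$, the pair $(X_i,u_i)$ is uniform on the layer
$\{S_{i-1}(x)<u\le S_i(x)\}$. The layers are disjoint and have volume one.
Let $G=(G_i)$ be nonnegative functions of $(x,u)$, with $G_i$ determined by
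$\mathcal F_{i-1}$. Then $\mathsf P_n(G)=\sum_{i\le n}G_i(X_i,u_i)$ has
compensator
\begin{equation}\label{eq:comp}
\mathsf I_n(G)=\sum_{i\le n}\int\!\!\int_{S_{i-1}(x)}^{S_i(x)}
G_i(x,u)\,\dd u\,\dd x\le\iint\sup_iG_i .
\end{equation}

\begin{lem}\label{lem:mart}
{\em(i)} If $G_i\le1$ for all $i$, then with probability at least $1-2e^{-t}$,
\[
\tfrac12\mathsf I_n(G)-t\le\mathsf P_n(G)\le2\,\mathsf I_n(G)+t
\quad\text{for all }n.
\]
{\em(ii)} Let $f\ge0$ be integrable, $\gamma$ a positive function and
$\eps>0$. For $H\in2^{\mathbb Z}$, set
\[
G^H(x,u)=\frac{f(x)}{H\gamma(x)}\,
\one\{u\le H\gamma(x),\ f(x)\le\eps H\gamma(x)\}.
\]
Then $\Delta=\sup_{H,n}|\mathsf P_n(G^H)-\mathsf I_n(G^H)|$ satisfies
$\esp\Delta^2\le8\eps\int f$.

\noindent{\em(iii)} For all $\lambda>0$ we have
$\prob(M(f)>\lambda)\le33\lambda^{-1}\int f$, where
\[
M(f)=\sup_{H\in2^{\mathbb Z}}\ \sum_{i\ge1}
\frac{f(X_i)}{H\gamma(X_i)}\one\{u_i\le H\gamma(X_i)\}.
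\]
\end{lem}

\begin{proof}
On $[0,1]$, $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence
$\exp(\mathsf P_n-2\mathsf I_n)$ and $\exp(\mathsf I_n/2-\mathsf P_n)$ are
supermartingales, and Ville's inequality gives (i). By Doob's inequality
and a geometric sum,
\[
\esp\Delta^2\le4\sum_H\iint(G^H)^2
=4\int f\sum_H\frac f{H\gamma}\one\Big\{\frac f{H\gamma}\le\eps\Big\}
\le8\eps\int f.
\]
For (iii) we may assume $\lambda\ge2\int f$. Take $\eps=\lambda$. By
\eqref{eq:comp}, the probability that some $u_i<f(X_i)/\lambda$ is at most
$\lambda^{-1}\int f$. If there is no such $i$, then $M(f)\le\int f+\Delta$.
Finally $\prob(\Delta>\lambda/2)\le32\lambda^{-1}\int f$.
\end{proof}

By (K1), a proposal $q$ with parameter in $\Theta_\kappa$ satisfies
\begin{equation}\label{eq:grad}
\|\nabla\log q(x)\|\le2c_0\kappa^3(1+\|x\|).
\end{equation}

\begin{lem}\label{lem:max}
There is a constant $C$, depending only on $d$ and $\mathscr K$, such that
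for all $\psi\ge0$, $\lambda>0$ and $\kappa\ge2$,
\[
\prob\Big(\sup_{n\le\tau}\hP_n(\psi)>\lambda\Big)
\le\frac{C\log\kappa}{\lambda}\,\Pi(\psi\chi).
\]
\end{lem}

\begin{proof}
Put $f=\pi\psi$. If $\mathscr K$ is polynomial, take
$\gamma(x)=(1+\|x\|)^{-\beta}$. For $n\le\tau$ we have
$n\kappa^{-C}\le S_n/\gamma\le n\kappa^C$. Group the particles according to
the $H\in2^{\mathbb Z}$ such that $H/2<S_n(X_i)/\gamma(X_i)\le H$. There are
$O(\log\kappa)$ groups, each contributing at most $2M(f)$ to
$\hP_n(\psi)$, and Lemma~\ref{lem:mart}(iii) concludes.

Otherwise take $\gamma=1$. By \eqref{eq:grad}, each cube $k+[0,1)^d$,
$k\in\mathbb Z^d$, can be cut into $m_k\le(\kappa(2+\|k\|))^C$ cubes $E$ on
which $\sup_ES_n\le2\inf_ES_n$ for all $n\le\tau$. Choosing
$H/2<\sup_ES_n\le H$ shows that $\hP_n(\psi\one_E)\le4M_E$, where
$M_E=M(f\one_E)$. We add these weak-type bounds as in \citet{stein}. Let
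$\delta_E=c\,m_k^{-1}(2+\|k\|)^{-d-1}$, with $c$ such that
$\sum_E\delta_E=1$. Then
\begin{align*}
\prob\Big(\sum_EM_E>2\lambda\Big)
&\le\sum_E\prob(M_E>\lambda)
+\frac1\lambda\sum_E\esp\big(\min(M_E,\lambda)-\delta_E\lambda\big)_+\\
&\le\frac{33}\lambda\sum_E\Big(1+\log\frac1{\delta_E}\Big)\int_Ef .
\end{align*}
It remains to note that $1+\log(1/\delta_E)\le C\chi(x)\log\kappa$ for
$x\in E$.
\end{proof}

\subsection{Technical results on anchors and dyadic boxes}

The particles have a joint density. Almost surely, therefore, any two of
them differ in every coordinate, and every active particle is a strong
density point of $\{\pi>0\}$ (Theorem~\ref{thm:saks}). Note also that, by
(K1), the kernels are uniformly bounded from below on bounded sets.

\begin{lem}\label{lem:active}
Almost surely, infinitely many particles are active.
\end{lem}

\begin{proof}
Consider a path with exactly $m<\infty$ active particles. By the
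conditional Borel--Cantelli lemma, it suffices to show that
$\int_{\{\pi>0\}}p_i$ stays bounded away from zero on this path. This is
clear if $m\le d$, since the parameter never moves.

Otherwise, for large $i$, the scales of $p_i$ are bounded, and some active
particle $\xi$ carries at least a fraction $1/m$ of the weight used to fit
$p_i$. Thus $|\xi_j-\mu_j|\le\sqrt m\,\sigma_j$. For some $\delta\in(0,1)$
depending only on the $m$ particles, $\pi$ is positive on at least half of
the box $\prod_j[\xi_j-\delta\sigma_j,\xi_j+\delta\sigma_j]$. On this box
$p_i\ge c/(\sigma_1\cdots\sigma_d)$, with $c>0$ independent of $i$.
\end{proof}

The first $d+2$ active particles are called \emph{anchors}, and $n_0$ is
the index of the last one. A \emph{dyadic box} is a product of half-open
dyadic intervals. Its \emph{shape} is the list $(b_1,\ldots,b_d)$ of its
side lengths. Its \emph{neighbours} are its $3^d$ translates by $0$ or
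$\pm b_j$ in each coordinate $j$. Fix $L=5d(12d+8)$.

\begin{lem}\label{lem:sets}
For each $\alpha>0$ there are $a\ge1$, a power of two $b\le1$ and
nonrandom sets $A_0\subset\cdots\subset A_L$ with the following properties.
\begin{enumerate}[\em(i)]
\item With probability at least $1-\alpha$, all anchors lie in $A_0$.
\item If $x\in A_L$, then $\|x\|\le a$ and $1/a\le\pi(x)\le a$. Moreover, for
all integers $k\ge1$ and all $r_j\in[2^{-k},\infty]$,
\[
\Pi\Big(\prod_j[x_j-r_j,x_j+r_j]\Big)\le a\,k^{d+2}\prod_j\min(r_j,1).
\]
\item If $l<L$ and a dyadic box with sides at most $b$ meets $A_l$, then
each of its neighbours $B'$ satisfies $|A_{l+1}\cap B'|\ge|B'|/2$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $F_r(x)=\Pi(\prod_j[x_j-r_j,x_j+r_j])/\prod_j\min(r_j,1)$. By Fubini's
theorem, its integral over any unit cube is at most $2^d$. Hence
$\sum_kk^{-d-2}\sum_rF_r$ is finite almost everywhere, where the inner sum
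is over $r\in\{2^{-k},\ldots,2^{-1},\infty\}^d$. Rounding the $r_j$ upwards,
we see that almost every $x$ with $\pi(x)>0$ satisfies (ii) for some $a$.

Let $\mathfrak m$ be the sum of the laws of the anchors. It is absolutely
continuous and carried by $\{\pi>0\}$. Choose $a$ so that the set $A_L$ of
points satisfying (ii) has $\mathfrak m(A_L^c)<\alpha$. Given $A_{l+1}$, let
$A_l$ be the set of $x\in A_{l+1}$ such that the conclusion of (iii) holds
for all dyadic boxes containing $x$ with sides at most $b^{(l)}$. Apply
Theorem~\ref{thm:saks} to the union of the neighbours, which is a box
containing $x$. It shows that $A_l$ increases to almost all of $A_{l+1}$
as $b^{(l)}\to0$. We can thus keep $\mathfrak m(A_l^c)<\alpha$ at each step,
and finally take $b\le\min_lb^{(l)}$.
\end{proof}

From now on $\alpha$, $a$, $b$ and the sets $A_l$ are fixed. For a power of
two $v\le b^d$, let $\D(v)$ be the family of dyadic boxes of volume $v$ with
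sides at most $b$. The \emph{enlargement} $\widetilde B$ of a dyadic box $B$
with sides at most $b$ is defined side by side. A side of length $b_j<b$ is
extended by $12d\,b_j$ at both ends, and a side of length $b$ is replaced
by $\R$.

\begin{defi}
A proposal $q$ is \emph{$v$-wide at $x$} if some box of $\D(v)$ containing
$x$ has a neighbour on which $q\ge q(x)/c_0$.
\end{defi}

\begin{lem}\label{lem:geo}
If $q$ is not $v$-wide at $x$, then $\min_j\sigma_j<4v^{1/d}$. If in addition
$q$ was fitted at time $k$, some $B\in\D(v)$ containing $x$ satisfies
$\hP_k(\widetilde B)\ge Z_k/2$.
\end{lem}

\begin{proof}
Let $r_j=\max(|x_j-\mu_j|,\sigma_j)$, and let $s_j$ be the largest power of
two not exceeding $\min(r_j/2,b)$. If $\prod_js_j\ge v$, some box of $\D(v)$
containing $x$ has sides $b_j\le s_j$. Move it one step towards $\mu_j$ in
each coordinate, in either direction if $x_j=\mu_j$. All points $y$ of this
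neighbour satisfy $|y_j-\mu_j|\le r_j$, so $q$ is $v$-wide at $x$ by (K2).

Hence $\prod_js_j<v$. Since $s_j<b$ implies $r_j<4s_j$, the first claim
follows. Now choose $B\in\D(v)$ containing $x$ with sides $b_j\ge s_j$. By
Chebyshev's inequality, at least half the mass of $\hP_k$ lies where
$|y_j-\mu_j|\le\sqrt{2d}\,\sigma_j$ for all $j$. For such $y$ and for $b_j<b$,
we have $|y_j-x_j|\le(1+\sqrt{2d})r_j\le12d\,b_j$. Thus $y\in\widetilde B$.
\end{proof}

\subsection{An event of high probability}

Let $K$ be a large multiple of $L$, and set
\[
R=2^K,\quad\rho=R^{1/L},\quad v=R^{-5d},\quad z=v/R^2,\quad w=v/R^3,
\quad\kappa=v^{-2},
\]
\[
v_1=v,\qquad v_l=w\rho^{-l}\quad(2\le l\le L),\qquad
h_l=R^{4+l}/v\quad(1\le l\le L).
\]
Then $v_L=v/R^4$ and, for $1\le l<L$,
\begin{equation}\label{eq:scales}
v_{l+1}\le\min(v_l,w)/\rho,\qquad h_lv_{l+1}\ge R.
\end{equation}
The letter $\Lambda$ stands for a nonrandom quantity $CK^C$, where $C$ does
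not depend on $K$ and may change from line to line. In particular
$\Lambda/\rho\to0$. All inequalities are meant for $K$ large.

Call a dyadic box \emph{relevant} if it meets $A_L$ and its sides lie in
$[v_L,b]$. Every box of $\D(v_l)$ that meets $A_L$ is relevant. There are at
most $\Lambda$ shapes and at most $R^C$ relevant boxes. By
Lemma~\ref{lem:sets}(ii),
\begin{equation}\label{eq:PiB}
\Pi(\widetilde B)\le\Lambda|B|\quad\text{for every relevant }B.
\end{equation}

A particle is \emph{heavy} if its size exceeds $w$. It is \emph{$l$-low} if
it lies in $A_l$ and its height is at most $h_l$. A point $y$
\emph{$l$-shadows} a point $x$ if $x\in B$ and $y\in\widetilde B$ for some
$B\in\D(v_{l+1})$. A particle is \emph{$l$-free} if it is $l$-low and no heavy
particle, of any index, $l$-shadows it. Finally, the \emph{fine cubes} are
the dyadic cubes of side $v^9$ contained in $Q=[-1/w,1/w)^d$.

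\begin{lem}\label{lem:event}
The following statements hold together with probability at least
$1-\alpha-o(1)$ as $K\to\infty$.
\begin{enumerate}[\em(a)]
\item The anchors lie in $A_0$, satisfy $S_{n_0}\le K$, and differ pairwise
by at least $1/K$ in every coordinate. Also $Z_{n_0}\le K$, $n_0\le\tau$, and
all scales of $p_1,\ldots,p_{n_0}$ are at least $4v^{1/d}$.
\item If $B\in\D(v)$ contains an anchor, no other particle in
$\widetilde B$ has size larger than $Rv$.
\item $\hP_n(1+\|x\|^2)\le R$ for all $n\le\tau$.
\item If $n\le\tau$, $B$ is relevant and $w'\in\{w,Rv\}$, the particles of
size at most $w'$ contribute at most $\Lambda(|B|+w')$ to
$\hP_n(\widetilde B)$.
\item If $n\le\tau$ and $S_n\ge h_L$ on a union $D$ of fine cubes, then
$4\hP_n(D)\ge|D\cap A_L|/a-w$.
\item For $1\le l<L$, each box of $\D(v_{l+1})$ contains at most
$3h_lv_{l+1}$ particles that are $l$-low.
\item Let $1\le l<L$ and $B\in\D(v_l)$. If $|A_l\cap B|\ge v_l/2$ and
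$S_n\ge h_l$ on $B$, then $B$ contains at least $h_lv_l/10$ particles of index
at most $n$ that are $l$-free.
\end{enumerate}
\end{lem}

\begin{proof}
We apply Lemma~\ref{lem:mart}(i) at most $R^C$ times, always with $t=K^2$.
The total probability of failure is $o(1)$.

\paragraph{The anchors.}
Apart from membership of $A_0$, (a) holds for all large $K$ on almost every
path. Let $B\in\D(v)$ contain an anchor $\xi$. One side of $B$ is at most
$R^{-5}$, so under (a) no earlier active particle is in $\widetilde B$.
Condition on the past up to the draw of $\xi$, with $\xi\in A_0$. By
\eqref{eq:comp} and \eqref{eq:PiB}, the expected number of later particles
violating (b) is at most
$\sum_{B\ni\xi}\Pi(\widetilde B)/(Rv)\le\Lambda/R$. This proves (b).

\paragraph{Bounds on the weights.}
Lemma~\ref{lem:max} and \eqref{eq:moment} give (c) outside probability
$O(K/R)$. As $\Pi(\chi\one_{Q^c})=O(w^2)$, they also give
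$\sup_{n\le\tau}\hP_n(Q^c)\le w$ outside probability $O(Kw)$.

Since $w\ge v^2$, there are at most $v^{-12d}$ fine cubes $E$. By
\eqref{eq:grad}, $\sup_ES_n\le2\inf_ES_n$ on each of them when $n\le\tau$.
Let $\Delta_E$ be the variable of Lemma~\ref{lem:mart}(ii) for
$f=\pi\one_E$, $\gamma=1$ and $\eps=R^{-L}=v^{12d+8}$. By the
Cauchy--Schwarz inequality, $\esp\sum_E\Delta_E\le\sqrt8\,v^4=o(w)$. We may
therefore assume $\sum_E\Delta_E\le w$.

To prove (d), choose $H/2<\sup_ES_n\le H$. A particle of $E$ with index at
most $n$ and size at most $\eps$ has weight at most $4G^H(X_i,u_i)$. These
particles thus weigh at most $4(\Pi(E)+\Delta_E)$ together. Since
$\widetilde B\cap Q$ is a union of fine cubes, the particles of size at most
$\eps$ contribute at most $4\Pi(\widetilde B)+5w$. For the others, apply
Lemma~\ref{lem:mart}(i) to
\[
G(x,u)=\frac{\pi(x)}{w'u}\,\one\{x\in\widetilde B,\ \eps<\pi(x)/u\le w'\}.
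\]
Its integral is $\Pi(\widetilde B)\log(w'/\eps)/w'$, so their sizes add up
to at most $2\Pi(\widetilde B)\log(w'/\eps)+K^2w'$. With \eqref{eq:PiB}, this
gives (d).

To prove (e), let $E\subset D$ and choose $H\le\inf_ES_n<2H$. Then
$\eps H\ge\eps h_L/2\ge a$, whence
$\mathsf I_n(G^H)\ge\Pi(E\cap A_L)\ge|E\cap A_L|/a$. Since $S_n\le4H$ on $E$,
we have $4\hP_n(E)\ge\mathsf P_n(G^H)\ge\mathsf I_n(G^H)-\Delta_E$. Now sum
over $E$.

\paragraph{Counting particles.}
Lemma~\ref{lem:mart}(i) for indicator functions, with \eqref{eq:scales},
gives (f). It also shows that a box as in (g) contains at least $h_lv_l/5$
particles of index at most $n$ that are $l$-low, and that
\begin{equation}\label{eq:heavy}
\#\{\text{heavy particles in }\widetilde B\}\le\Lambda(|B|/w+1)
\quad\text{for every relevant }B.
\end{equation}
Fix a relevant $B\in\D(v_l)$, and let $\mathscr L$ be the set of indices of
all its $l$-low particles. By (f), $\#\mathscr L\le3h_lv_l$. To obtain (g), it
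is enough to show that at most $\Lambda h_lv_l/\rho$ of the $X_i$,
$i\in\mathscr L$, are $l$-shadowed by a heavy $X_k$. We use the following
remark. Among the boxes $B'\in\D(v_{l+1})$ of a given shape that meet $B$, at
most $(24d+1)^d$ have a given point in $\widetilde{B'}$.

\emph{Case $k=i$.} The bound follows from \eqref{eq:heavy} and
\eqref{eq:scales}.

\emph{Case $k<i$.} The boxes $B'\in\D(v_{l+1})$ of a given shape that meet $B$
tile a relevant box $B''\supset B$. They all meet $B$ in the same volume, and
$\widetilde{B'}\subset\widetilde{B''}$. By the remark and \eqref{eq:heavy},
the proportion of them whose enlargement contains a heavy particle is at
most
\[
\Lambda\Big(\frac{|B''|}w+1\Big)\frac{v_{l+1}}{|B''|}\le\frac\Lambda\rho .
\]
Summing over shapes, the part of $B$ that is ever $l$-shadowed by a heavy
particle has volume at most $\Lambda v_l/\rho$. Let $G_i(x,u)$ indicate that
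$x\in B$, $u\le h_l$, and $x$ is $l$-shadowed by a heavy $X_k$ with $k<i$. Then
$\mathsf I_n(G)\le\Lambda h_lv_l/\rho$ by \eqref{eq:comp}, and
Lemma~\ref{lem:mart}(i) gives the bound.

\emph{Case $k>i$.} Let $J_k(y)$ be the number of $i\in\mathscr L$ with $i<k$
such that $y$ $l$-shadows $X_i$. By the remark and (f), $J_k\le J$ for a
nonrandom $J=\Lambda h_lv_{l+1}$. Set
\[
G_k(y,u)=\min\big(J_k(y)/J,1\big)\,\one\{u<\pi(y)/w\}.
\]
By \eqref{eq:PiB}, the points that $l$-shadow a given point of $A_l$ have
$\Pi$-measure at most $\Lambda v_{l+1}$. Hence
$J\,\mathsf I_n(G)\le\#\mathscr L\cdot\Lambda v_{l+1}/w$. By
Lemma~\ref{lem:mart}(i) and \eqref{eq:scales}, the number of pairs $(i,k)$
in this case is
\[
J\sup_n\mathsf P_n(G)\le\Lambda h_lv_l\,v_{l+1}/w+K^2J\le\Lambda h_lv_l/\rho .
\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{pro:stab}}

We work on the event of Lemma~\ref{lem:event} and show that $\tau=\infty$.
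The argument is deterministic. Since $\alpha$ is arbitrary, this will prove
the proposition.

Call a proposal \emph{sound} if all its scales are at least $4v^{1/d}$, or
if it was fitted at a time $k$ with $Z_k\ge z$. Observe also that if
$p_1,\ldots,p_n$ are all $v_l$-wide at $x$, then some neighbour $B'$ of a box
of $\D(v_l)$ containing $x$ satisfies
\begin{equation}\label{eq:pigeon}
\inf_{B'}S_n\ge S_n(x)/\Lambda_0 ,
\end{equation}
where $\Lambda_0$ is a fixed quantity of type $\Lambda$. Indeed, there are at
most $\Lambda$ such neighbours, and we may group the $p_i$ according to the
neighbour that witnesses their wideness.

\paragraph{While the anchors hold.}
An anchor is \emph{intact at time $n$} if $p_1,\ldots,p_n$ are all $v$-wide at
it. Let $n_1\le\infty$ be the first time $n\ge n_0$ at which an intact anchor
has $S_n\ge R^6/v$. By (a), $n_1>n_0$. We claim that, for
$n_0\le n\le\min(n_1,\tau)$, the proposals $p_1,\ldots,p_n$ are sound and at
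least two anchors are intact.

This holds at $n_0$ by (a) and Lemma~\ref{lem:geo}. Suppose that it holds up
to some $n<\min(n_1,\tau)$. If $p_{n+1}$ belongs to the same iteration as
$p_n$, nothing changes. Otherwise $p_{n+1}$ is fitted at time $n$. For two
anchors $\xi\ne\xi'$, (a) gives
\begin{equation}\label{eq:two}
Z_n\sigma_j^2\ge\min\big(\omega_n(\xi),\omega_n(\xi')\big)/(2K^2),
\qquad1\le j\le d.
\end{equation}
Intact anchors have weight at least $v/(aR^6)$. So, if $Z_n\le R^2v$, then
$\sigma_j^2\ge R^{-8}/\Lambda\ge16v^{2/d}$. As $R^2v\ge z$, the proposal
$p_{n+1}$ is sound in every case.

Suppose that $p_{n+1}$ is not $v$-wide at an anchor $\xi$. By
Lemma~\ref{lem:geo}, $\min_j\sigma_j^2<16R^{-10}$, so that $Z_n>R^2v$.
Moreover $\hP_n(\widetilde B)\ge Z_n/2$ for some $B\in\D(v)$ containing $\xi$.
By (b) and (d), the other particles of $\widetilde B$ weigh at most
$\Lambda Rv\le Z_n/4$. Therefore $\omega_n(\xi)\ge Z_n/4$, and \eqref{eq:two}
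yields
\[
\omega_n(\xi')\le R^{-9}\omega_n(\xi)
\quad\text{for every other anchor }\xi'.
\]
In particular, anchors cease to be intact one at a time. Their weights
decrease with time and are at most $K$ at time $n_0$. Hence, when the $r$-th
anchor ceases to be intact, the remaining intact ones weigh at most
$KR^{-9r}$ at the time of the fit. At least one remains, and it weighs at
least $R^{-5d-6}/a$. Thus $9r\le5d+7$, which forces $r\le d$. There are $d+2$
anchors, so the claim follows.

\paragraph{After the anchors.}
Suppose that $n_1\le n\le\tau$ and that $p_1,\ldots,p_n$ are sound. We show
that
\begin{equation}\label{eq:spread}
\hP_n\big(\{x:|x_j-s|>v/R\}\big)\ge z
\quad\text{for all }j\text{ and all }s\in\R .
\end{equation}
This implies $Z_n\ge z$, so that $p_{n+1}$ is sound. By induction,
\eqref{eq:spread} will then hold whenever $n_1\le n\le\tau$.

Fix $j$ and $s$. Cover $A_L\cap\{|x_j-s|\le v/R\}$ by a union $W$ of dyadic
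boxes with $j$-th side $v/R$ and other sides $b$, such that $|W|=O(v/R)$.
Consider the following property.
\begin{quote}
$(\mathrm P_l)$ There are disjoint boxes $B\in\D(v_l)$, of total volume
$y_l\ge v/\Lambda$, each satisfying $|A_l\cap B|\ge v_l/2$ and
$\inf_BS_n\ge h_l$.
\end{quote}
Property $(\mathrm P_1)$ holds with a single box. This follows from
\eqref{eq:pigeon} at time $n_1$, applied to the anchor that defines $n_1$, and
from Lemma~\ref{lem:sets}(iii).

Assume $(\mathrm P_l)$ with $l<L$. By (g), at least $h_ly_l/10$ particles of
index at most $n$ are $l$-free. At such a particle $x$, every $p_i$ with $i\le n$
is $v_{l+1}$-wide. Otherwise, soundness and Lemma~\ref{lem:geo} would give
$\hP_k(\widetilde B)\ge z/2$ for some $k<n$ and some $B\in\D(v_{l+1})$
containing $x$. But $\widetilde B$ contains no heavy particle, so (d) gives
$\hP_k(\widetilde B)\le\Lambda w<z/2$. Hence \eqref{eq:pigeon}, with volume
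$v_{l+1}$, applies at all these particles. There are two cases.

In the first case, at least half of them have $S_n<\Lambda_0h_{l+1}$, and
hence weight at least $1/(\Lambda Rh_l)$. The set $W$ can be tiled by boxes of
$\D(v_{l+1})$, so by (f) it contains at most $3h_l|W|\le h_ly_l/40$ of them.
The rest weigh at least $y_l/(\Lambda R)\ge z$ together, and
\eqref{eq:spread} holds.

In the second case, at least half of them have $S_n\ge\Lambda_0h_{l+1}$. For
each one, \eqref{eq:pigeon} provides a box $B'\in\D(v_{l+1})$ on which
$S_n\ge h_{l+1}$, and Lemma~\ref{lem:sets}(iii) gives
$|A_{l+1}\cap B'|\ge v_{l+1}/2$. By (f), a given $B'$ arises from at most
$3^{d+1}h_lv_{l+1}$ particles. We thus get at least
$y_l/(20\cdot3^{d+1}v_{l+1})$ distinct boxes. Those of the most frequent shape
are disjoint and have total volume at least $y_l/\Lambda$. This is
$(\mathrm P_{l+1})$.

The number $L$ does not depend on $K$, so the accumulated losses remain of
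type $\Lambda$. If the first case never occurs, we reach $(\mathrm P_L)$.
Removing $W$ from its boxes leaves a union $D$ of fine cubes with
$|D\cap A_L|\ge y_L/4$. Remove also the fine cubes of $D$ that meet
$\{|x_j-s|\le v/R\}$. Their total volume is $O(v/R)$, so that
$|D\cap A_L|\ge y_L/8$ still holds. Now (e) gives
$\hP_n(D)\ge v/\Lambda\ge z$. This proves \eqref{eq:spread}.

\paragraph{Conclusion.}
Suppose $\tau<\infty$. Since $\tau\ge n_0$ and the parameter changes after time
$\tau$, the parameter $(\mu,\sigma)$ of $p_{\tau+1}$ is fitted at time $\tau$.
Use \eqref{eq:two} for two intact anchors if $\tau<n_1$, and
\eqref{eq:spread} otherwise. In both cases
\[
\min\big(Z_\tau,\ Z_\tau\sigma_j^2\big)\ge z(v/R)^2\ge Rv^4 .
\]
With (c), we get $\sigma_j^2\ge v^4$ and
$\|\mu\|^2+\|\sigma\|^2\le R/Z_\tau\le v^{-4}$. Thus
$(\mu,\sigma)\in\Theta_\kappa$, which contradicts the definition of $\tau$.
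\hfill$\qed$

\section{Proof of the convergence of the recycled estimator}\label{sec:cons}

By Proposition~\ref{pro:stab}, it suffices to prove Theorem~\ref{thm:main}
on the event $\{\tau_\kappa=\infty\}$ for each integer $\kappa\ge2$.

\subsection{Convergence for truncated integrands}

This step is a uniform law of large numbers, in the spirit of \citet{feng}
and \citet{herold}. Suppose that $f=\pi\psi$ is bounded and vanishes outside
a closed ball $F$. For $\phi$ continuous on $F$, set
\[
Y_n(\phi)=\frac1n\sum_{i=1}^n\Big[(f\phi)(X_i)-\int f\phi\,p_i\Big].
\]
Then $\hP_n(\psi)-\Pi(\psi)=Y_n(n/S_n)$. For fixed $\phi$, $Y_n(\phi)$ is an
average of bounded martingale differences and tends to zero almost surely.
The maps $Y_n$ are Lipschitz for the uniform norm, uniformly in $n$. Almost
surely, they therefore tend to zero uniformly on any given compact subset of
$C(F)$.

On $\{\tau_\kappa=\infty\}$, (K1) and \eqref{eq:grad} bound $n/S_n$ and its
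gradient on $F$ by a nonrandom constant. By the Arzel\`a--Ascoli theorem,
these functions stay in a fixed compact subset of $C(F)$. Hence
$\hP_n(\psi)\to\Pi(\psi)$ almost surely on this event.

\subsection{Conclusion of the proofs}

Let $\Pi(|\psi|\chi)<\infty$, and set
$\psi_m=\psi\,\one\{\|x\|>m\text{ or }\pi|\psi|>m\}$. The previous paragraph
applies to $\psi-\psi_m$, and $\Pi(|\psi_m|\chi)\to0$. Fix $\lambda>0$. Once
$\Pi(|\psi_m|)\le\lambda$, Lemma~\ref{lem:max} gives
\[
\prob\Big(\tau_\kappa=\infty,\
\limsup_n|\hP_n(\psi)-\Pi(\psi)|>2\lambda\Big)
\le\frac{C\log\kappa}\lambda\,\Pi(|\psi_m|\chi).
\]
Letting $m\to\infty$ proves Theorem~\ref{thm:main}.
Theorem~\ref{thm:learn} follows by applying it to $1$, $x_j$ and $x_j^2$.

For Corollary~\ref{cor:full}, fix $\eta\in(0,1]$. Run Algorithm~1 with the
Student kernel of scale matrix $C_t$ when $\lambda_{\min}(C_t)\ge\eta$, and of
identity scale matrix otherwise. These kernels form a polynomial class. The
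run can be coupled with the unrestricted algorithm so that both agree on
$\{\inf_t\lambda_{\min}(C_t)\ge\eta\}$. Apply Theorem~\ref{thm:main} to $\psi$ and
to the monomials of degree at most two, and let $\eta\to0$ along a sequence.
Conversely, each $C_t$ is almost surely nonsingular, and the covariance of
$\Pi$ is nonsingular. Convergence to it therefore implies
$\inf_t\lambda_{\min}(C_t)>0$. \hfill$\qed$

\section{Conclusion and discussion}

For location and scale learning, the fully recycled AMIS stabilises itself.
It needs no growth of the sample sizes, no variance floor and no defensive
component. In particular, a mode missed by the first samples is eventually
found and correctly weighted, even with Gaussian proposals. The result is
asymptotic and gives no useful bound on the time this takes, so a careful
initialisation remains important in practice.

Two questions are left open. The first is whether the correlation matrices
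in Corollary~\ref{cor:full} can degenerate with positive probability for some
target when $d\ge2$. Our proof uses the fact that dyadic boxes of a given
volume have only polylogarithmically many shapes, and freely rotating
ellipsoids have far more. The second is whether the logarithm in $\chi$ is
needed for Gaussian kernels.

\appendix
\section*{Appendix -- Classical results}

The following is the strong density theorem of \citet[Chapter~IV]{saks}; see
also \citet{jmz}.

\begin{theo}\label{thm:saks}
Let $A\subset\R^d$ be measurable. Almost every $x\in A$ is a strong density
point of $A$: the ratio $|A\cap B|/|B|$ tends to $1$ as the diameter of $B$ tends
to zero, uniformly over the axis-parallel boxes $B$ containing $x$.
\end{theo}

We also use four standard martingale facts \citep[see][]{williams}.
\begin{enumerate}[(i)]
\item Ville's inequality: a nonnegative supermartingale started at $1$ ever
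exceeds $e^t$ with probability at most $e^{-t}$.
\item Doob's inequality: a martingale satisfies
$\esp\sup_nM_n^2\le4\sup_n\esp M_n^2$.
\item Averages of uniformly bounded martingale differences tend to zero
almost surely.
\item The conditional Borel--Cantelli lemma: if $E_i\in\mathcal F_i$, then
infinitely many $E_i$ occur, almost surely on
$\{\sum_i\prob(E_i\mid\mathcal F_{i-1})=\infty\}$.
\end{enumerate}

\end{document}
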